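# Counting Repeated Samples in Variance Reduction: SGD Is Optimal with One Gradient per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Descent (SGD) finds an $\varepsilon$-stationary point of a smooth non-convex function with $\mathcal O(\varepsilon^{-4})$ stochastic gradients. When the samples are also smooth, variance reduction needs only $\mathcal O(\varepsilon^{-3})$, but it evaluates the same sample at two points. Arjevani et al. asked whether the second evaluation is necessary. We prove that it is. Every randomized algorithm that evaluates each sample once needs $\Omega(\varepsilon^{-4})$ gradients, even when the noise is additive and Gaussian and exact function values are available. We then determine the complexity for every budget $B$ of repeated evaluations and every smoothness order $p$. It equals $\Theta(\varepsilon^{-3}+\min\{\varepsilon^{-3-1/p},\varepsilon^{-6}/B\})$, with matching dependence on all problem parameters, and normalized momentum attains it.

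## 1 Introduction

Large models are commonly trained on a stream of data, with one gradient computed for each incoming sample. The underlying problem is

$$\min_{x\in\mathbb R^d}\big\{F(x):=\mathbb E_\xi[f(x,\xi)]\big\}.\tag{1}$$

For non-convex $F$, the usual goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$. Given an unbiased gradient estimate $g(x,\xi)$ of bounded variance, SGD reaches this goal in $\mathcal O(\varepsilon^{-4})$ calls [Ghadimi and Lan, 2013].

A better rate is possible when $g(\cdot,\xi)$ is Lipschitz in mean square. SPIDER [Fang et al., 2018], SNVRG [Zhou et al., 2018] and STORM [Cutkosky and Orabona, 2019] reduce the exponent from four to three. All of them use the estimate

$$\nabla F(x)-\nabla F(x')\approx g(x,\xi)-g(x',\xi),\tag{2}$$

which evaluates one sample twice. This is impossible when the randomness comes from an environment that cannot be replayed.

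Arjevani et al. [2023, Section 6] left open whether the rate $\varepsilon^{-3}$ can be reached with one evaluation per sample, or whether SGD is optimal in that model. We show that SGD is optimal. We also find how many repeated evaluations are needed for each intermediate rate.

## 2 Related Work and Our Contributions

**Lower bounds.** Carmon et al. [2020] introduced non-convex chain functions, whose coordinates must be discovered in order. Following Woodworth and Srebro [2016], they handle randomized algorithms by a random rotation. Arjevani et al. [2023] hide the next coordinate of the chain behind a rare Bernoulli event. This gives $\Omega(\varepsilon^{-4})$ under bounded variance alone and $\Omega(\varepsilon^{-3})$ under mean-squared smoothness. Both bounds allow several evaluations per sample, so they do not distinguish one evaluation from two.

Later work treats stochastic higher-order oracles [Arjevani et al., 2020], unbounded variance [Fazla et al., 2026] and matrix geometry [Zhang and Lin, 2026]. Our proof uses chains, rotations and rescaling from this literature. It also borrows from Arjevani et al. [2023] the idea of concentrating state-dependent noise continuously near the last active coordinate.

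**Dense noise.** Drori and Shamir [2020] prove $\varepsilon^{-4}$ lower bounds using additive noise, but only for SGD-type methods. Peng et al. [2026] use dense weak signals to obtain the optimal lower bound for individually smooth finite sums. In their model, components may be queried repeatedly.

**Momentum techniques.** With a Lipschitz Hessian, one evaluation per sample suffices for the rate $\varepsilon^{-7/2}$ [Fang et al., 2019; Cutkosky and Mehta, 2020]. He [2024] obtains $\widetilde{\mathcal O}(\varepsilon^{-3-1/p})$ under smoothness of order $p$ by multi-extrapolated momentum. Tran-Dinh et al. [2022] mix (2) with independent stochastic gradients. Our upper bounds are tunings of these known estimators. The new results are the lower bounds.

Table 1 compares the rates.

**Table 1.** Dependence on $\varepsilon$, with logarithms omitted in earlier upper bounds.

| Result | Bound | Order | Repeats | Mean-squared smooth oracle |
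|---|---|---|---|---|
| SGD | $\mathcal O(\varepsilon^{-4})$ | 1 | none | not needed |
| SPIDER, SNVRG, STORM | $\mathcal O(\varepsilon^{-3})$ | 1 | unlimited | ✓ |
| He [2024] | $\mathcal O(\varepsilon^{-3-1/p})$ | $p$ | none | not needed |
| Arjevani et al. [2023] | $\Omega(\varepsilon^{-4})$ | 1 | simultaneous | ✗ |
| Arjevani et al. [2023] | $\Omega(\varepsilon^{-3})$ | 1 | simultaneous | ✓ |
| **Theorem 1** | $\Omega(\varepsilon^{-3-1/p})$ | $p$ | none | ✓ (additive noise) |
| **Theorem 2** | $\Theta(\varepsilon^{-3}+\min\{\varepsilon^{-3-1/p},\varepsilon^{-6}/B\})$ | $p$ | $B$ | ✓ |

### 2.1 Our Contributions

- We settle the single-evaluation question of Arjevani et al. [2023]. The SGD bound is optimal in all parameters, even when all sample losses have the same Hessian (Theorem 1 and Corollary 1).
- We show that sample smoothness does not improve the single-evaluation rate at any smoothness order. In particular, $\varepsilon^{-7/2}$ remains optimal for Lipschitz Hessians.
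- We determine, up to constants, the trade-off between total and repeated evaluations (Theorem 2).

## 3 Main results

### 3.1 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $u_1,\dots,u_d$ for the standard basis. An integer $p\ge1$ is fixed throughout. The positive constants $c,C$, and those hidden in $\mathcal O,\Omega,\Theta$, depend at most on $p$.

**Assumption 1 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Bounded variance).** For all $x$, $\mathbb E\,g(x,\xi)=\nabla F(x)$ and $\mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 3 (Mean-squared smoothness).** For all $x,x'$, $\mathbb E\|g(x,\xi)-g(x',\xi)\|^2\le L^2\|x-x'\|^2$.

**Assumption 4 (Smoothness of order $p$).** For $2\le q\le p$, the derivative $\nabla^qF$ is $L_q$-Lipschitz.

All parameters are positive. Assumptions 2 and 3 imply that $\nabla F$ is $L$-Lipschitz, and Assumption 4 is empty for $p=1$. We put $L_1:=L$ and

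$$r_0:=\max_{1\le q\le p}(\varepsilon/L_q)^{1/q}.$$

An **$(N,B)$-algorithm** is any randomized algorithm that makes at most $N$ adaptive oracle calls and then outputs a point $\hat x$. At each call it chooses a point $x$, together with either a fresh independent sample $\xi$ or any sample it has used before. It receives $g(x,\xi)$ and the exact value $F(x)$. A call on a previously used sample is a **repeat**, and at most $B$ repeats are allowed. The case $B=0$ is the single-query model of Arjevani et al. [2023].

Let $N^*(B)$ be the least $N$ such that, in every dimension, some $(N,B)$-algorithm guarantees $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ under Assumptions 1–4.

### 3.2 Lower Bound with One Gradient per Sample

We first describe the hard instance. Fix a $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\theta'>0$ on $(0,1)$. Set

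$$\Psi(s)=\theta(2s-1),\qquad \Phi(s)=A\,\theta\Big(\frac{s+2}4\Big),\qquad \nu(s)=s^2\big(1-\Psi(|s|)\big),$$

where the constant $A$ is chosen so that $\Phi'\ge4$ on $[-1,1]$.

Let $2\le T\le d$. For $y\in\mathbb R^d$, let $y_\perp$ be its component orthogonal to $u_1,\dots,u_T$. Put $\psi_0=1$ and, for $1\le k\le T$,

$$\psi_k=\Psi(y_k),\qquad \phi_k=\psi_{k-1}\Phi(y_k).$$

For $0\le k\le T+1$, put $\mu_k=\sum_{j=k}^T\psi_j$. Define

$$R(y)=\|y_\perp\|^2+\sum_{k=1}^T\nu(y_k),\qquad S(y)=\theta\Big(\frac{R(y)}{R_0}-1\Big),\qquad \kappa(y)=1-\theta\Big(\frac{\|y\|^2}{\rho^2}-1\Big),$$

$$Q(y)=\sum_{k=1}^T\phi_k\big(1-Se^{-\mu_k}\big),\qquad F_T(y)=\frac12\|y\|^2-\kappa(y)Q(y).\tag{3}$$

The absolute constant $R_0$ and the radius $\rho=\Theta(\sqrt T)$ are fixed in Appendix A.1.

Let $H_k$ be the partial derivative of $Q$ in $y_k$, computed with $S$ held fixed, and put $w_k=-\kappa H_ke^{-\mu_{k+1}}$. A sample is a tuple $\xi=(z_0,\dots,z_T)$ of independent vectors. They are either all $\mathcal N(0,I/d)$ or all uniform on the unit sphere. For $s_0>0$ and $s_1\ge0$, the oracle is

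$$g_T(y,\xi)=\nabla F_T(y)+s_0z_0+s_1\sum_{k=1}^Tw_k(y)z_k.\tag{4}$$

**Lemma 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $d\ge C(N+1)^2T^3$, and let $O$ be a uniformly random orthogonal matrix. Run any $(N,B)$-algorithm on $F_T(O^\top x)$ with the oracle $Og_T(O^\top x,\xi)$. If*

$$N<T-1\qquad\text{or}\qquad\frac N{s_0^2}+\frac{2B}{s_1^2}<c_0(T-1),$$

*then $\|\nabla F_T(O^\top\hat x)\|>1/4$ with probability at least $3/4$. For $B=0$ we allow $s_1=0$ and omit the second fraction.*

**Discussion.** In an ordinary chain, a point such as $u_k+s_0z_0$ already has a large $k$-th coordinate and activates the next link. The algorithm can therefore advance without averaging out the noise. In (3), the gate $S$ switches off the last link whenever the residual $R$ is large. Reaching $y_k>1/2$ with a bounded residual then takes $\Omega(s_0^2)$ single evaluations. The weights $e^{-\mu_k}$ ensure that the gate changes $Q$ by only a bounded amount, so the smoothness constants do not grow with $T$.

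**Theorem 1.** *Suppose that $\varepsilon r_0\le c\Delta$ and*

$$N\le c\,\frac{\Delta}{\varepsilon r_0}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).$$

*For every $d\ge C(N+1)^2(\Delta/(\varepsilon r_0))^3$, there is a distribution over $C^\infty$ functions $F$ on $\mathbb R^d$ with the following properties. The losses*

$$f(x,\xi)=F(x)+\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\sigma^2I/d),$$

*with $g=\nabla_xf$, satisfy Assumptions 1–4. Every $(N,0)$-algorithm has $\mathbb E\|\nabla F(\hat x)\|>\varepsilon$. The same holds when $\xi$ is uniform on the sphere of radius $\sigma$.*

For $p=1$ we have $r_0=\varepsilon/L$. SGD uses $\mathcal O(L\Delta\varepsilon^{-2}+L\Delta\sigma^2\varepsilon^{-4})$ calls and no repeats [Ghadimi and Lan, 2013], which gives the following consequence.

**Corollary 1.** *For $p=1$ and $\varepsilon^2\le cL\Delta$,*

$$N^*(0)=\Theta\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{\varepsilon^4}\Big).$$

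**Discussion.** In Theorem 1, every sample loss has the same derivatives as $F$ from order two onward. The bound therefore also holds under individual smoothness of the samples.

These instances become easy once repeats are allowed. For a fixed $\xi$, the difference $g(x,\xi)-g(0,\xi)$ equals $\nabla F(x)-\nabla F(0)$ exactly. After estimating $\nabla F(0)$ once, one can finish in $\mathcal O((\sigma^2+L\Delta)/\varepsilon^2)$ calls in total, by Lemma 6. For additive noise, forbidding repeats thus raises the exponent from two to four.

### 3.3 Normalized Momentum with a Budget of Repeats

We now consider an arbitrary budget $B$. For $1\le q\le p$, let $P_0,\dots,P_{q-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,q-1$. For $\alpha\in(0,1]$, put

$$\pi_j=\frac{P_j(0)-(1-\alpha)P_j(-\alpha)}\alpha .$$

> **Algorithm 1: Normalized momentum**
>
> **Parameters:** stepsize $\gamma$, weight $\alpha$, order $q$, batch sizes $n_1,n_2$, and $n=\lceil4\Delta/(\gamma\varepsilon)\rceil$.
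>
> **Initialization:** $x^0=0$, and $m^0$ is the average of $\lceil64\sigma^2/\varepsilon^2\rceil$ fresh gradients at $x^0$.
>
> **For** $t=1,\dots,n$, set $x^t=x^{t-1}-\gamma m^{t-1}/\|m^{t-1}\|$, with $0/0=0$. Then update the momentum by the chosen option.
>
> - **Option I (no repeats).** Using fresh samples $\xi^{t,j}$, set
> $$m^t=(1-\alpha)m^{t-1}+\alpha\sum_{j=0}^{q-1}\pi_j\,g\Big(x^t+\frac j\alpha(x^t-x^{t-1}),\xi^{t,j}\Big).$$
> - **Option II ($n_2$ repeats).** Let $G^t$ average $n_1$ fresh gradients at $x^t$. Let $D^t$ average $g(x^t,\xi)-g(x^{t-1},\xi)$ over $n_2$ further fresh samples. Set
> $$m^t=(1-\alpha)(m^{t-1}+D^t)+\alpha G^t.$$
>
> **Return** a uniformly random point among $x^0,\dots,x^{n-1}$.

**Theorem 2.** *Suppose that $r_0\le c\sigma/L$ and $\varepsilon\sigma\le L\Delta$, both of which hold for small $\varepsilon$. For every integer $B\ge0$,*

$$N^*(B)=\Theta\Big(\frac{\Delta\sigma^2}{\varepsilon^3r}\Big),\qquad r:=\min\Big\{\frac\sigma L,\ \max\Big\{r_0,\ \frac{\varepsilon^3B}{L^2\Delta}\Big\}\Big\}.$$

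*Algorithm 1 attains the upper bound.*

Substituting $r_0=\varepsilon/L$ gives three regimes.

**Corollary 2.** *Under the conditions of Theorem 2 with $p=1$,*

$$N^*(B)=\begin{cases}\Theta(L\Delta\sigma^2/\varepsilon^4),& B\le L\Delta/\varepsilon^2,\\[2pt] \Theta\big(L^2\Delta^2\sigma^2/(\varepsilon^6B)\big),& L\Delta/\varepsilon^2\le B\le L\Delta\sigma/\varepsilon^3,\\[2pt] \Theta(L\Delta\sigma/\varepsilon^3),& B\ge L\Delta\sigma/\varepsilon^3.\end{cases}$$

**Discussion.** The first $L\Delta/\varepsilon^2$ repeats improve on SGD by at most a constant factor. After that, the cost is inversely proportional to the budget until it reaches the SPIDER rate. As $\varepsilon\to0$, attaining that rate requires a budget that is a constant fraction of all calls.

The lower bounds use a dimension polynomial in $1/\varepsilon$. For $B>0$, the oracle (4) is a mean-squared smooth vector field, as the model of Arjevani et al. [2023] permits, but it need not be the gradient of a sample loss. In Theorem 1 it is such a gradient.

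## A Proofs for the Lower Bound with One Gradient per Sample

### A.1 Technical Lemmas

We begin with formulas for the gradient. Put

$$W_j=\sum_{k=1}^j\phi_ke^{-\mu_k},\qquad W=W_T,\qquad \dot S=\frac1{R_0}\,\theta'\Big(\frac R{R_0}-1\Big).$$

Then $Q=\sum_k\phi_k-SW$ and $\nabla Q=\sum_jH_ju_j-W\dot S\,\nabla R$, where

$$H_j=\psi_{j-1}\Phi'(y_j)(1-Se^{-\mu_j})+\Psi'(y_j)\Big[\mathbf 1_{j<T}\,\Phi(y_{j+1})(1-Se^{-\mu_{j+1}})+SW_j\Big].\tag{5}$$

Both summands are nonnegative. The vector $\nabla\kappa$ is parallel to $y$, and $\nabla R=2y-\sum_{j\le T}(2y_j-\nu'(y_j))u_j$. Hence, for a scalar function $\omega$,

$$\nabla F_T(y)=\omega(y)y+\sum_{j=1}^Ta_j(y)u_j,\qquad a_j=-\kappa\big[H_j+W\dot S\,(2y_j-\nu'(y_j))\big].\tag{6}$$

Since $\mu_{k-1}-\mu_k=\psi_{k-1}\le1$, comparison with an integral gives

$$\sum_{k=1}^{T+1}\psi_{k-1}e^{-\mu_k/2}\le e^{1/2}\int_0^\infty e^{-s/2}\,ds<4.\tag{7}$$

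In particular, $0\le W_j\le4A$. A nonnegative function $\varphi$ on $\mathbb R$ with $|\varphi''|\le C$ satisfies $(\varphi')^2\le2C\varphi$. Applied to $\Psi$, this gives $\Psi'(y_j)\le C\sqrt{\psi_j}$. By (5),

$$H_j^2\le C_H(\psi_{j-1}+\psi_j)\tag{8}$$

for an absolute constant $C_H$ that does not depend on $R_0$.

We also have $|\nu'(s)|\le C|s|$ and $\dot S\le C/R_0$. We can therefore fix an absolute constant $R_0$ such that

$$R_0\ge2+16C_H\qquad\text{and}\qquad W\dot S\,|\nu'(s)|\le|s|/2\quad\text{for all }y,s.\tag{9}$$

The next proof shows, without using $\rho$, that $\|\nabla Q\|\le C_Q\sqrt T$ for an absolute constant $C_Q$. We set $\rho=(C_Q+1)\sqrt T$.

**Lemma 2 (Regularity).** *There is $\Gamma\ge1$, depending only on $p$, such that:*

1. *$F_T(0)-\inf F_T\le\Gamma T$;*
2. *$\nabla^qF_T$ is $\Gamma$-Lipschitz for $1\le q\le p$;*
3. *the map $w=(w_1,\dots,w_T)$ is $\Gamma$-Lipschitz and satisfies $\|w\|\le\Gamma$.*

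*The bounds in item 3 also hold with an absolute constant.*

*Proof.* Item 1 follows from $0\le Q\le AT$.

Fix a unit vector $h$ and put $h_0=0$. Write $\mathrm D^j$ for the $j$-th directional derivative along $h$, and $C_j$ for constants that depend only on $j$. For $k\ge1$, Cauchy–Schwarz gives $|\mathrm D\mu_k|\le C\sqrt{\mu_k}$. For $j\ge2$, we have $|\mathrm D^j\mu_k|\le C_j\sum_i|h_i|^j\le C_j$. The chain rule now yields

$$|\mathrm D^je^{-\mu_k}|\le C_j(1+\sqrt{\mu_k})^je^{-\mu_k}\le C_je^{-\mu_k/2}\qquad(j\ge0).\tag{10}$$

Next,

$$|\phi_k|\le A\psi_{k-1},\qquad|\mathrm D\phi_k|\le C\sqrt{\psi_{k-1}}\,(|h_{k-1}|+|h_k|),\qquad|\mathrm D^j\phi_k|\le C_j(h_{k-1}^2+h_k^2)\quad(j\ge2).\tag{11}$$

Each right-hand side is at most $C_j(\psi_{k-1}+h_{k-1}^2+h_k^2)$. The Leibniz rule, (7) and (10) give, for all $i$ and all $j\ge0$,

$$|\mathrm D^jW_i|\le C_j\sum_k(\psi_{k-1}+h_{k-1}^2+h_k^2)e^{-\mu_k/2}\le C_j.$$

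The function $R$ is nonnegative and has $|\mathrm D^jR|\le C_j$ for $j\ge2$, so $|\mathrm DR|\le C\sqrt R$. The derivatives of $S$ vanish unless $R\le2R_0$. Thus $|\mathrm D^jS|\le C_j$ for all $j$. Together with (11), this gives

$$|Q|\le AT,\qquad|\mathrm DQ|\le C_Q\sqrt T,\qquad|\mathrm D^jQ|\le C_j\quad(j\ge2).$$

Finally, $|\mathrm D^j\kappa|\le C_j\rho^{-j}\le C_jT^{-j/2}$. The Leibniz rule shows that $|\mathrm D^jF_T|\le C_j$ for $j\ge2$. Polarization turns these bounds into operator-norm bounds, which proves item 2.

In (5), the factors multiplying $\psi_{j-1}$ and $\Psi'(y_j)$ are bounded and have bounded first derivatives. Therefore

$$|H_k|+|\mathrm DH_k|\le C\big(\psi_{k-1}+\sqrt{\psi_k}+|h_{k-1}|+|h_k|\big).$$

By (10),

$$w_k^2+(\mathrm Dw_k)^2\le C(\psi_{k-1}+\psi_k+h_{k-1}^2+h_k^2)\,e^{-\mu_{k+1}}.$$

Summing over $k$, and using (7) and $\mu_{k+1}\ge\mu_k-1$, proves item 3. ∎

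**Lemma 3 (Stationary points).** *If $\|\nabla F_T(y)\|\le1/4$, then $\|y\|<\rho$ and $y_k\ge1$ for all $k\le T$.*

*Proof.* We have $Q\ge0$ and $\langle\nabla\kappa,y\rangle\le0$. If $\|y\|\ge\rho$, then

$$\Big\langle\nabla F_T(y),\frac y{\|y\|}\Big\rangle\ge\|y\|-\|\nabla Q\|\ge1.$$

Hence $\|y\|<\rho$, and $\kappa=1$ near $y$. By (9),

$$(\nabla F_T)_\perp=(1+2W\dot S)y_\perp,\qquad\partial_jF_T=\chi_jy_j-H_j\quad\text{with }\chi_j\in[1/2,3/2].$$

The first identity gives $\|y_\perp\|\le1/4$.

Suppose that some $k\le T$ has $y_k<1$, and take the first such $k$. Then $\psi_{k-1}=1$. From $H_k\ge0$ and $|\partial_kF_T|\le1/4$, we get $y_k\ge-1/2$ and $H_k<2$. On the other hand, (5) gives $H_k\ge4(1-Se^{-\mu_k})$. Thus $Se^{-\mu_k}>1/2$, which implies $S>0$ and $\mu_k<1$.

By (8),

$$\sum_{k<j\le T}y_j^2\le8\sum_{k<j\le T}\big((\partial_jF_T)^2+H_j^2\big)\le\frac12+16C_H.$$

We have $\nu(y_j)=0$ for $j<k$, and $\nu(s)\le\min\{1,s^2\}$ for all $s$. Consequently,

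$$R\le\frac1{16}+1+\frac12+16C_H\le R_0.$$

This forces $S=0$, a contradiction. ∎

For $1\le k\le T$, we say that $y$ **opens link $k$** if $\|y\|<2\rho$, $|y_k|>1/2$ and $R(y)<2R_0$.

**Lemma 4 (Chain property).** *Suppose that $y$ does not open link $k$. Suppose also that either $\|y\|\ge2\rho$, or $|y_j|\le1/2$ for all $k<j\le T$. Then $a_k(y)=w_k(y)$, and $a_j(y)=0$ for all $j>k$.*

*Proof.* If $\|y\|\ge2\rho$, then $\kappa=0$ and all these quantities vanish.

Otherwise, $\psi_j=\Psi'(y_j)=2y_j-\nu'(y_j)=0$ for $k<j\le T$, and so $\mu_{k+1}=0$. Equations (5) and (6) give $a_j=0$ for $j>k+1$, together with

$$a_k-w_k=-\kappa W\dot S\,(2y_k-\nu'(y_k)),\qquad a_{k+1}=-\kappa\psi_k\Phi'(y_{k+1})(1-S)\quad(\text{if }k<T).$$

Both expressions vanish if $|y_k|\le1/2$. They also vanish if $R\ge2R_0$, because then $S=1$ and $\dot S=0$. ∎

Now consider the run in Lemma 1. We may assume that it makes exactly $N$ calls. Draw the samples $\xi^1,\dots,\xi^N$ in advance, and let call $t$ use the point $x^t$ and the sample $\xi^{i_t}$. Put $x^{N+1}=\hat x$ and $y^t=O^\top x^t$.

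**Lemma 5 (Random rotation).** *With probability at least $3/4$, the following holds for every $t\le N+1$ with $\|y^t\|<2\rho$. There are real numbers $b_1,\dots,b_{t-1}$ such that, with $I_i=\{l<t:i_l=i\}$,*

$$\Big|y_k^t-\sum_{l<t}b_la_k(y^l)\Big|\le\frac18\qquad(1\le k\le T),\tag{12}$$

$$\sum_i\bigg[s_0^2\Big(\sum_{l\in I_i}b_l\Big)^2+s_1^2\sum_{k=1}^T\Big(\sum_{l\in I_i}b_lw_k(y^l)\Big)^2\bigg]\le\big(2\|y_\perp^t\|+1\big)^2.\tag{13}$$

*Proof.* Let $U=[u_1,\dots,u_T]$, and let the columns of $Z$ be all the vectors in the $N$ samples. The matrix $V=[U,Z]$ has $M=T+N(T+1)$ columns. Let $\Pi$ be the orthogonal projector onto its range. For $t\le N$, set

$$v^t=\sum_ka_k(y^t)u_k+s_0z_0^{i_t}+s_1\sum_kw_k(y^t)z_k^{i_t}\in\operatorname{range}V.\tag{14}$$

By (4) and (6), call $t$ returns $F_T(y^t)$ and $\omega(y^t)x^t+Ov^t$.

Condition on the samples and on the internal randomness of the algorithm. At call $t$, expose first $y^t=O^\top x^t$ and then $Ov^t$. These two vectors determine the response. Moreover, each vector whose image or preimage we expose is determined by the data exposed before it.

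Let $E_t=\operatorname{span}\{y^l,v^l:l<t\}$. Before call $t$, the map $O$ is known on $E_t$, and it is conditionally a uniform isometry from $E_t^\perp$ onto $(OE_t)^\perp$. This follows by induction: conditioning a uniform isometry on the image or preimage of a given vector leaves a uniform isometry between the orthogonal complements.

Let $e^t$ be the normalized component of $y^t$ in $E_t^\perp$, or zero if that component vanishes. The point $x^t$ is determined by the exposed data. Hence $e^t$ is conditionally either zero or uniform on the unit sphere of $E_t^\perp$, and

$$\mathbb E\|\Pi e^t\|^2\le\frac M{d-2N}.$$

The nonzero vectors $e^t$ are orthonormal. By induction,

$$y^t\in\operatorname{span}\{v^l:l<t\}+\operatorname{span}\{e^l:l\le t\}.\tag{15}$$

Now average over the samples as well. Every entry of $V^\top V-I$ has second moment at most $2/d$. Since $d\ge4N$ and $M\ge N+1$,

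$$\mathbb E\Big[\|V^\top V-I\|_F^2+\sum_{t\le N+1}\|\Pi e^t\|^2\Big]\le\frac{4M^2}d.$$

Put $\eta=1/(100\rho)$. The dimension condition of Lemma 1 ensures $d\ge16M^2/\eta^2$. By Markov's inequality, the expression in brackets is at most $\eta^2$ with probability at least $3/4$. We work on this event.

Fix $t$ with $\|y^t\|<2\rho$. By (15), we can write $y^t=\sum_{l<t}b_lv^l+e$, with $e$ in the span of the vectors $e^l$. Then $\|\Pi e\|\le\eta\|e\|$. Since $(I-\Pi)e=(I-\Pi)y^t$,

$$\|e\|\le\frac{2\rho}{\sqrt{1-\eta^2}}\le3\rho,\qquad\|\Pi e\|\le3\eta\rho.$$

Expand $\sum_lb_lv^l=V\beta$ using (14), and split $\beta=(\beta_U,\beta_Z)$ according to the columns of $V$. From $V\beta=\Pi y^t-\Pi e$ and $\|V^\top V-I\|\le\eta$, we get $\|\beta\|\le3\rho$. Therefore

$$\|V^\top y^t-\beta\|\le\|(V^\top V-I)\beta\|+\|V^\top\Pi e\|\le3\eta\rho\big(1+\sqrt{1+\eta}\big)\le\frac18.$$

The first $T$ coordinates give (12).

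The left-hand side of (13) equals $\|\beta_Z\|^2$. Since $\|Z\|\le2$ and $\|Z^\top U\|\le\eta$,

$$\|\beta_Z\|\le\|Z^\top y^t\|+\frac18\le2\|y_\perp^t\|+2\eta\rho+\frac18.$$

This proves (13). ∎

### A.2 Proof of Lemma 1

We work on the event of Lemma 5. Let $\tau_k$ be the first $t\le N+1$ at which $y^t$ opens link $k$, with $\tau_k=\infty$ if there is none. Put $\tau_0=1$.

**Links open in order.** Fix $k\ge1$. We claim that

$$a_k(y^t)=w_k(y^t)\quad\text{and}\quad a_j(y^t)=0\ \ (j>k)\qquad\text{for all }t<\tau_k.\tag{16}$$

Suppose this holds before time $t<\tau_k$. By (12), either $\|y^t\|\ge2\rho$, or $|y_j^t|\le1/8$ for all $k<j\le T$. Lemma 4 then gives the claim at time $t$.

Equations (12) and (16) also show that $|y_j^t|\le1/8$ for $k<j\le T$ whenever $t\le\tau_k$ and $\|y^t\|<2\rho$. In particular, no later link opens at or before time $\tau_k$.

Suppose now that $\|\nabla F_T(y^{N+1})\|\le1/4$. Lemma 3 gives $\|y^{N+1}\|<\rho$ and $y_T^{N+1}\ge1$. Consequently,

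$$\tau_1<\tau_2<\dots<\tau_{T-1}\le N,$$

and so $N\ge T-1$.

**Each link requires many calls.** Say that a call is *single* if its sample is used only once in the whole run, and *shared* otherwise. There are at most $2B$ shared calls. For $1\le k\le T-1$, let $N_k$ and $N_k'$ count the single and shared calls in $[\tau_{k-1},\tau_k)$.

Apply Lemma 5 at $t=\tau_k$. Since $|y_k^t|>1/2$, equation (12) gives

$$\Big|\sum_{l<t}b_la_k(y^l)\Big|\ge\frac38.$$

By (16), $a_k(y^l)=w_k(y^l)$ for all $l<t$. By (16) for link $k-1$, this value is zero when $l<\tau_{k-1}$. It is bounded by an absolute constant, by Lemma 2. Grouping the terms by sample, we obtain

$$\frac38\le C\sum_{\substack{l\in[\tau_{k-1},\tau_k)\\ l\text{ single}}}|b_l|+\sum_i\Big|\sum_{l\in I_i}b_lw_k(y^l)\Big|.$$

The last sum runs over the samples that have a shared call in $[\tau_{k-1},\tau_k)$. There are at most $N_k'$ of them.

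Since $\|y_\perp^t\|^2\le R(y^t)<2R_0$, the right-hand side of (13) is bounded by an absolute constant. Cauchy–Schwarz now gives

$$\frac38\le C\Big(\frac{\sqrt{N_k}}{s_0}+\frac{\sqrt{N_k'}}{s_1}\Big),$$

where the second term is absent if $B=0$. Thus $N_k/s_0^2+N_k'/s_1^2\ge c_0$ for an absolute constant $c_0>0$. Summing over $k$ yields

$$\frac N{s_0^2}+\frac{2B}{s_1^2}\ge c_0(T-1).$$

On the event of Lemma 5, a small gradient at the output therefore contradicts both alternatives in the hypothesis. ∎

### A.3 Proof of Theorem 1

For a length $\lambda>0$, define

$$F(x)=8\varepsilon\lambda\,F_T(O^\top x/\lambda),\qquad g(x,\xi)=8\varepsilon\,Og_T(O^\top x/\lambda,\xi),\qquad T=\Big\lfloor\frac\Delta{8\Gamma\varepsilon\lambda}\Big\rfloor.\tag{17}$$

The vectors $z_k$ are independent and centered, with $\mathbb E\|z_k\|^2=1$. By Lemma 2, Assumptions 1–4 hold provided that $T\ge2$ and

$$\lambda\ge8\Gamma r_0,\qquad\frac{8\Gamma\varepsilon(1+s_1)}\lambda\le L,\qquad64\varepsilon^2(s_0^2+\Gamma^2s_1^2)\le\sigma^2.\tag{18}$$

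Indeed, $\nabla^qF$ has Lipschitz constant at most $8\Gamma\varepsilon/\lambda^q$, which is at most $L_q$ by the first condition. The other two conditions give Assumptions 3 and 2. When $T\ge2$, we also have

$$T-1\ge\frac\Delta{32\Gamma\varepsilon\lambda}.\tag{19}$$

Whenever Lemma 1 applies, $\|\nabla F(\hat x)\|>2\varepsilon$ with probability at least $3/4$. Hence $\mathbb E\|\nabla F(\hat x)\|>\varepsilon$.

Now take $\lambda=8\Gamma r_0$, $s_0=\sigma/(8\varepsilon)$ and $s_1=0$. Since $r_0\ge\varepsilon/L$, the conditions (18) hold. For small $c$, the assumption $\varepsilon r_0\le c\Delta$ gives $T\ge2$. By (19), the bound on $N$ then gives

$$N<(T-1)\max\{1,c_0s_0^2\}.$$

Thus Lemma 1 applies. The noise in (17) equals $\sigma Oz_0$. For every $O$, it has the law $\mathcal N(0,\sigma^2I/d)$, or the uniform law on the sphere of radius $\sigma$. This is the oracle in the statement. ∎

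## B Proofs for Normalized Momentum with a Budget of Repeats

### B.1 Technical Lemma

The following descent argument is that of Cutkosky and Mehta [2020].

**Lemma 6 (Step lemma).** *Let $\delta^t=m^t-\nabla F(x^t)$. Suppose that $\gamma\le\varepsilon/(2L)$ and $\mathbb E\|\delta^t\|\le\varepsilon/4$ for all $t$. Then, however the estimates $m^t$ are formed, the output of Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$.*

*Proof.* We have

$$\Big\langle\nabla F(x^t),\frac{m^t}{\|m^t\|}\Big\rangle\ge\|m^t\|-\|\delta^t\|\ge\|\nabla F(x^t)\|-2\|\delta^t\|.$$

By smoothness,

$$F(x^{t+1})\le F(x^t)-\gamma\|\nabla F(x^t)\|+2\gamma\|\delta^t\|+\frac{L\gamma^2}2.$$

Summing over $t<n$ and taking expectations gives

$$\mathbb E\|\nabla F(\hat x)\|\le\frac\Delta{\gamma n}+\frac\varepsilon2+\frac{L\gamma}2\le\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 2

Taking $c\le1$, the hypotheses imply

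$$\varepsilon/L\le r_0\le r\le\sigma/L\le\Delta/\varepsilon.\tag{20}$$

**Lower bound.** Consider an $(N,B)$-algorithm that guarantees accuracy $\varepsilon$ in a sufficiently large dimension. It makes at most $B'=\min\{B,N\}$ repeats. Put

$$r'=\max\Big\{r_0,\frac{\varepsilon^3B'}{L^2\Delta}\Big\},\qquad\Lambda=\max\Big\{16\Gamma,\frac{2^{15}\Gamma^3}{c_0}\Big\},\qquad c_1=\frac1{16\Gamma\Lambda}.$$

We take the constant $c$ in the theorem to be at most $c_1$.

Suppose first that $r'>c_1\sigma/L$. Then $r'>r_0$, so $N\ge B'>c_1L\Delta\sigma/\varepsilon^3$. Also $r\ge\min\{\sigma/L,r'\}\ge c_1\sigma/L$. Hence $N\ge c_1^2\Delta\sigma^2/(\varepsilon^3r)$.

Suppose next that $r'\le c_1\sigma/L$. Then $r'\le r$. Use the instance (17) with

$$\lambda=\Lambda r',\qquad s_0=\frac\sigma{16\varepsilon},\qquad s_1=\frac{L\lambda}{16\Gamma\varepsilon}\ge1.$$

We have $\lambda\le\sigma/(16\Gamma L)\le\Delta/(16\Gamma\varepsilon)$. It follows that $T\ge2$ and that all three conditions in (18) hold. By the definition of $r'$ and by (19),

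$$\frac{2B'}{s_1^2}\le\frac{512\,\Gamma^2\Delta}{\Lambda\varepsilon\lambda}\le\frac{2^{14}\Gamma^3}\Lambda(T-1)\le\frac{c_0}2(T-1).$$

The algorithm succeeds for every $O$, so the hypothesis of Lemma 1, with budget $B'$, must fail. Therefore

$$N\ge\frac{c_0}2(T-1)s_0^2=\Omega\Big(\frac{\Delta\sigma^2}{\varepsilon^3r'}\Big)=\Omega\Big(\frac{\Delta\sigma^2}{\varepsilon^3r}\Big).$$

**Upper bound.** The initialization gives $\mathbb E\|\delta^0\|^2\le\varepsilon^2/64$. By (20), its cost is $\mathcal O(\Delta\sigma^2/(\varepsilon^3r))$. We distinguish two cases.

*Case $r\le66r_0$.* Use Option I with an order $q$ that attains the maximum in the definition of $r_0$. Fix $t$ and put

$$\varphi(s)=\nabla F\Big(x^t+\frac s\alpha(x^t-x^{t-1})\Big).$$

Then

$$\delta^t=(1-\alpha)\delta^{t-1}+\Big[(1-\alpha)\varphi(-\alpha)-\varphi(0)+\alpha\sum_j\pi_j\varphi(j)\Big]+\alpha\zeta^t,$$

where $\zeta^t$ is the weighted gradient noise and has conditional mean zero. The weights

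$$\pi_j=P_j(-\alpha)+\frac{P_j(0)-P_j(-\alpha)}\alpha$$

are bounded uniformly in $\alpha\in(0,1]$. Hence $\mathbb E\|\zeta^t\|^2\le C\sigma^2$.

By Lagrange interpolation, the bracket vanishes when $\varphi$ is a polynomial of degree below $q$. The Taylor polynomial of $\varphi$ at zero, of degree $q-1$, has remainder at most $L_q|s|^q(\gamma/\alpha)^q/q!$. Since $\alpha^q\le\alpha$, the bracket has norm at most $C\alpha L_q(\gamma/\alpha)^q$.

Unrolling the recursion and using orthogonality of the martingale differences $\zeta^t$, we obtain

$$\mathbb E\|\delta^t\|\le\frac\varepsilon8+CL_q(\gamma/\alpha)^q+C\sigma\sqrt\alpha.$$

Choose $\alpha=c_2\varepsilon^2/\sigma^2$ and $\gamma=c_2\alpha r_0$, with a sufficiently small constant $c_2$. Then $\mathbb E\|\delta^t\|\le\varepsilon/4$, and (20) gives $\gamma\le\varepsilon/(2L)$. Lemma 6 applies. The loop makes no repeats, and its number of calls is

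$$qn=\mathcal O\Big(\frac{\Delta\sigma^2}{\varepsilon^3r_0}\Big)=\mathcal O\Big(\frac{\Delta\sigma^2}{\varepsilon^3r}\Big).$$

*Case $r>66r_0$.* Here $r\le\varepsilon^3B/(L^2\Delta)$. Put $\bar r=r/66\in[\varepsilon/L,\sigma/L]$, and use Option II with

$$\gamma=\frac\varepsilon{8L},\qquad\alpha=\frac\varepsilon{L\bar r},\qquad n_1=\Big\lceil\frac{64\alpha\sigma^2}{\varepsilon^2}\Big\rceil,\qquad n_2=\Big\lceil\frac1\alpha\Big\rceil.$$

Given the past, $D^t$ and $G^t$ are independent and unbiased for $\nabla F(x^t)-\nabla F(x^{t-1})$ and $\nabla F(x^t)$, respectively. Assumptions 2 and 3 give

$$\mathbb E\|\delta^t\|^2\le(1-\alpha)\mathbb E\|\delta^{t-1}\|^2+\frac{L^2\gamma^2}{n_2}+\frac{\alpha^2\sigma^2}{n_1}\le(1-\alpha)\mathbb E\|\delta^{t-1}\|^2+\frac{\alpha\varepsilon^2}{32}.$$

By induction, $\mathbb E\|\delta^t\|^2\le\varepsilon^2/32$, so Lemma 6 applies.

By (20), $n\le33L\Delta/\varepsilon^2$. The number of repeats is therefore

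$$nn_2\le\frac{66L^2\Delta\bar r}{\varepsilon^3}\le B.$$

Since $\alpha\ge\varepsilon/\sigma$, we have $n_1+2n_2=\mathcal O(\alpha\sigma^2/\varepsilon^2)$. The number of calls in the loop is

$$n(n_1+2n_2)=\mathcal O\Big(\frac{\Delta\sigma^2}{\varepsilon^3r}\Big),$$

which matches the lower bound. ∎
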